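# Understanding Optimal Group-Features in Deep Learning Interpretation: A Quantile Law and a First-Order Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Group-feature importance is the largest loss that a bounded change to $k$ of $d$ input features can cause. It is usually approximated by combining a Taylor expansion with an $L_1$ relaxation. We solve the unrelaxed problem to leading order when $1\ll k\ll d$ and the feature directions are random. First, we prove that for every Lipschitz model the optimum equals the upper $(k/d)^k$-quantile of the loss under isotropic noise. This applies to an arbitrary network in a random orthonormal basis, and to trained networks in their own basis when the data span a small incoherent subspace. Second, if the model's smoothed gradient is stable, a dimension-free number of gradient evaluations finds a nearly optimal group. Third, we compute the optimum in closed form for deep random ReLU networks. At large depth, no method that uses only derivatives at the test sample, of any order, reaches 21% of it.

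## 1 Introduction

A saliency map should identify the features that matter most to a prediction. Since features interact, Singla, Wallace, Feng and Feizi (2019) proposed to search for the *group* of $k$ features whose joint perturbation increases the loss the most. This is a non-concave maximization over $\binom dk$ supports. Their methods CAFO and CASO replace the loss by its first- or second-order Taylor polynomial, and the cardinality constraint by an $L_1$ penalty. Two questions about the original problem remain:

- **The value of a group.** Which property of a nonlinear model determines the importance of its best group?
- **The information needed to find it.** Can that group be found efficiently, and are high-order derivatives the way to find it?

We answer both when the features point in random directions.

**Theorem 1 (informal version).** *For any Lipschitz model, the best group of $k$ random features is as important as the best of $(d/k)^k$ independent noise perturbations. If the smoothed gradient is stable, a constant number of adaptive gradient evaluations finds such a group. For deep random ReLU networks, derivatives of all orders at a fixed set of points do not.*

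The formal statements are Theorems 2–5. The first assertion says that the strong correlations between overlapping groups cost nothing, whatever interactions the model has learned.

The proof selects the group in rounds, each time from a fresh block of features. The resulting perturbation moves like a Gaussian random walk with a drift of our choice. A drift that costs one nat of relative entropy uses $1/\log(d/k)$ features. Thus $k$ features can steer the walk close to any event of probability $(k/d)^k$, and a counting argument shows that they cannot do better.

## 2 Problem Setup and Notation

Let $f$ be a classifier, $(x,y)$ a test sample and $\ell$ the cross-entropy loss. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

**Definition 1 (Group-Feature Importance; Singla et al., 2019).**
$$I^{k,\rho}=\max\{\ell(f(x+\Delta),y):\ \|\Delta\|_0\le k,\ |\Delta|\le\rho\}.$$

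Let $\Sigma_k$ be the set of $k$-sparse unit vectors in $\mathbb R^d$, and put
$$K=k\log(d/k).$$
Limits are taken along sequences of problems with $k\to\infty$ and $d/k\to\infty$. Then $k+\log d=o(K)$ and $K=o(d)$. The symbols $o_P,O_P$ denote bounds in probability, and "whp" means with probability tending to one.

A *Gaussian matrix* has independent $N(0,1)$ entries, and $Z$ is a standard Gaussian vector. For $F:\mathbb R^m\to\mathbb R$, define the smoothed function and the noise quantile by
$$S_\tau F(z)=\mathbb E F(z+\sqrt\tau Z),\qquad Q_F(K)=\max\{t:\ \mathbb P(F(Z)\ge t)\ge e^{-K}\}.$$
For a subspace $U\subset\mathbb R^d$ with orthogonal projector $P$, the *coherence* is $\mu(U)=\max_{u\in\Sigma_k}|Pu|$.

## 3 The Impact of Group-Features

### 3.1 A Quantile Law

Suppose feature $j$ moves an internal representation along column $j$ of a matrix $W$. The function $F$ below stands for the rest of the model.

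**Theorem 2.** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that the following holds whenever $k\ge C_\varepsilon$ and $d/k\ge C_\varepsilon$. For every $m$, every 1-Lipschitz $F:\mathbb R^m\to\mathbb R$ and a Gaussian $m\times d$ matrix $W$,*
$$\mathbb P\Big(\Big|\max_{u\in\Sigma_k}F(Wu)-Q_F(K)\Big|>\varepsilon\sqrt K\Big)\le2e^{-\varepsilon^2K/8}.$$

No convexity or smoothness is assumed, and $m$ is unrestricted. For a linear $F$ of slope one, $Q_F(K)\sim\sqrt{2K}$, so the error is of lower order than the natural scale.

### 3.2 Arbitrary and Trained Networks

If the basis of features is random, the network needs no random weights.

**Theorem 3.** *Let $\mathcal L(\Delta)=\ell(f(x+\Delta),y)$ be $\Lambda$-Lipschitz on $\{|\Delta|\le\rho\}$. Let $q_r$ be the upper $e^{-K}$-quantile of $\mathcal L$ under the uniform distribution on the sphere of radius $r$. For a uniformly random orthogonal matrix $O$,*
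$$\max_{\|\Delta\|_0\le k,\ |\Delta|\le\rho}\mathcal L(O\Delta)=\max_{0\le r\le\rho}q_r+o_P\big(\Lambda\rho\sqrt{K/d}\big).$$

For comparison, the best group increases a linear loss of slope $\Lambda$ by about $\Lambda\rho\sqrt{2K/d}$.

Randomness left over from initialization can serve the same purpose. Consider a network whose first layer $W$ is fully connected and initialized as a multiple of a Gaussian matrix $W_0$, independently of everything else. Train all layers by stochastic gradient descent for any number of steps, allowing momentum and weight decay. Suppose the training inputs and $x$ lie in a fixed subspace $U$.

Every loss gradient with respect to $W$ has its rows in $U$, so the trained layer satisfies $W(I-P)=\alpha W_0(I-P)$ for a scalar $\alpha$ (see Melamed et al., 2023). Assume $\alpha>0$. Let $\mathcal H$ be the trained map from first-layer preactivations to the loss, or to a logit margin, and let $\Lambda$ be its Lipschitz constant.

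**Corollary 1.** *Put $F(z)=\mathcal H(Wx+\alpha\rho z)$. If $\mu(U)\big(\|WP\|/\alpha+\sqrt m+\sqrt{\dim U}\big)=o_P(\sqrt K)$, then*
$$\max_{u\in\Sigma_k}\mathcal H(W(x+\rho u))=Q_F(K)+o_P(\Lambda\alpha\rho\sqrt K).$$

For example, the hypothesis holds if $U$ has an orthonormal basis with entries $O(d^{-1/2})$ and $d\ge\dim U\,(m+\dim U+\|WP\|^2/\alpha^2)$.

## 4 Computing the Optimal Group-Feature

The drift used to prove Theorem 2 need not be efficiently computable. Under one condition it can be replaced by the SmoothGrad map (Smilkov et al., 2017),
$$g_t(z)=\nabla S_{1-t}F(z)=\mathbb E\nabla F(z+\sqrt{1-t}\,Z).$$

**Definition 2 (Stability).** A sequence of 1-Lipschitz functions $F$ is *stable* if, for all fixed $t\in[0,1)$ and $D>0$,
$$\sup_{|e|\le D\sqrt K}\big|g_t(\sqrt tZ+e)-g_t(\sqrt tZ)\big|=o_P(1).$$
If $F$ is random, the probability is over $F$ as well.

A stable function can be far from linear. Independent noise vectors are about $\sqrt m$ apart, while the condition concerns only distances of order $\sqrt K$.

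**Proposition 1.** *The following functions are stable.*

1. *(One hidden layer, arbitrary weights.) $F(z)=\sum_j\phi_j(z_j)$, where $\phi_j$ is $\lambda_j$-Lipschitz, $\sum_j\lambda_j^2\le1$ and $\max_j\lambda_j=o(K^{-1/2})$.*
2. *(Arbitrary hidden layers, random readout.) $F=\frac12\langle a,\Phi\rangle$, where $\Phi:\mathbb R^m\to\mathbb R^m$ is any 1-Lipschitz map, $a\sim N(0,I/m)$ and $K=o(m)$. This $F$ is 1-Lipschitz whp.*

**Definition 3 (The Staged Interpretation).** Given $\varepsilon\in(0,1)$, set $T=\lceil2\varepsilon^{-2}\rceil$ and $N=\lceil C\varepsilon^{-5}\rceil$, where $C$ is a large absolute constant. Let $\hat\sigma$ be the standard deviation of $N$ samples of $F(Z)$. Fix $T$ disjoint blocks of $\lfloor d/T\rfloor$ features and start from $u=0$. For $i=0,\dots,T-1$:

1. Estimate $g_{i/T}(Wu)$ by an average $\hat g_i$ of $N$ noisy gradients.
2. Set $v_i=\sqrt{2K}\,\hat g_i/(\hat\sigma+4\varepsilon)$.
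3. In block $i$, keep the
$$s_i=\max\Big\{1,\Big\lceil\frac{|v_i|^2}{2T\log(d/k)}\Big\rceil\Big\}$$
entries of $W^\top v_i$ of largest magnitude. Normalize them to a unit vector $u_i$, and add $u_i/\sqrt T$ to $u$.

If $v_i=0$, step 3 computes the scores with a fixed unit vector instead.

**Theorem 4.** *Let $F$ be stable and independent of the Gaussian matrix $W$, and put $\sigma^2=\operatorname{Var}_ZF(Z)$. Then*
$$\max_{u\in\Sigma_k}F(Wu)=\mathbb E_ZF(Z)+\sigma\sqrt{2K}+o_P(\sqrt K).$$
*With probability at least $1-\varepsilon-o(1)$, the staged interpretation returns a vector in $\Sigma_k$ whose value is within $12\varepsilon\sqrt K$ of the maximum. It uses $O(\varepsilon^{-7})$ evaluations of $F$ and $\nabla F$.*

The proof of Corollary 1 transfers this guarantee to the trained networks considered there, whenever the normalized $F$ is stable.

Each round spends the same $L_2$ budget, but the number of features varies with the squared gradient norm. To see why, put $w(t)=\mathbb E|g_t(\sqrt tZ)|^2$. Taking $k/T$ features in every round gains about $\sqrt{2K}\int_0^1\sqrt w$. Step 3 gains $\sqrt{2K}\,(\int_0^1w)^{1/2}$, which is the optimum.

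## 5 The Impact of High-Order Terms

Consider a ReLU network with $L$ hidden layers of width $m$ and $c\ge2$ classes:
$$f(x)_j=\langle a_j,\Phi(Wx)\rangle,\qquad\Phi(h)=\psi(W_L\cdots\psi(W_2\,\psi(h))),\qquad\psi(s)=\sqrt2\max(s,0).$$
Here $W$ is Gaussian, and the entries of $W_2,\dots,W_L,a_1,\dots,a_c$ are independent $N(0,1/m)$. Let $|x|=1$, keep $L,c,\rho$ fixed, and assume $K=o(m)$.

Let $\kappa_L$ be the $L$-fold composition of the arc-cosine kernel (Cho and Saul, 2009), given by $\kappa(\cos\theta)=(\sin\theta+(\pi-\theta)\cos\theta)/\pi$. Define
$$V(r)=(1+r^2)\Big(1-\kappa_L\big(\tfrac1{1+r^2}\big)\Big),$$
$$A_1=\max_{0\le r\le\rho}r\,\kappa_L'\big(\tfrac1{\sqrt{1+r^2}}\big),\qquad A_2=\max_{0\le r\le\rho}r\sqrt{\kappa_L'\big(\tfrac1{1+r^2}\big)}.$$

**Definition 4 (Taylor Interpretation).** A Taylor interpretation chooses a fixed number of nonzero points $x_1=x,x_2,\dots,x_n$, independently of the network, whose span $U$ satisfies $\mu(U)\to0$. It observes the logits and their derivatives of all orders at these points. After unlimited computation it returns a $\Delta$ that is feasible in Definition 1.

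Suppose the entries of $x$ are $O(d^{-1/2})$. Then this class contains CAFO, CASO, their smoothed versions, SmoothGrad, and Integrated Gradients with zero baseline (Sundararajan et al., 2017). Each may use a fixed number of samples, followed by any thresholding and rescaling.

**Theorem 5.** *Assume $\mu(\operatorname{span}x)\to0$.*

1. *$I^{k,\rho}=2\sqrt{KV(\rho)}+o_P(\sqrt K)$. For each $\varepsilon>0$, the staged interpretation, applied to the logit margins, comes within $\varepsilon\sqrt K$ of this value with probability at least $1-\varepsilon-o(1)$. Its number of backward passes does not depend on $d,k,m$.*
2. *Every Taylor interpretation has loss at most $2A_2\sqrt K+o_P(\sqrt K)$.*
3. *If $n=1$, the bound improves to $2A_1\sqrt K+o_P(\sqrt K)$. Thresholding the gradient of a single margin attains this bound.*
4. *For all $L\ge1$ and $\rho>0$ we have $A_1\le A_2<\sqrt{V(\rho)}$. As $L\to\infty$,*
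$$\frac{A_1}{\sqrt{V(\rho)}}\to\frac{4\sqrt2}{27\sqrt{1+\rho^2}}<0.21,\qquad\frac{A_2}{\sqrt{V(\rho)}}\to\frac2{3\sqrt3\sqrt{1+\rho^2}}<0.39.$$

In this model, the Hessian and all higher derivatives at $x$ add nothing to a margin gradient at leading order. Recomputing a smoothed gradient while the group grows closes the whole gap.

## 6 Comparison with Existing Results

**Random networks.** Daniely and Schacham (2020), Bubeck et al. (2021), Bartlett et al. (2021), Montanari and Wu (2023), and Daniely and Mehalel (2026) show that gradient methods find small dense perturbations that flip a prediction. Those perturbations lie in a regime where the network is nearly linear along the attack. Theorem 5 identifies and attains the global sparse optimum at every fixed radius, where linearization fails. Our conditioning argument for Taylor interpretations follows Montanari and Wu.

**Sparse Gaussian combinations.** Sharp results are known for particular functions $F$. Cai, Jiang and Li (2021) treat extreme sparse eigenvalues for slowly growing $k$. Venkataramanan, Sarkar and Tatikonda (2014) attain the squared-error rate-distortion bound by greedy selection from fresh blocks. We borrow that selection scheme, and a similar one steers diffusion models in Ohayon et al. (2025). We know of no earlier sharp result for all Lipschitz $F$.

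**Random optimization.** Incremental algorithms appear in Gamarnik and Li (2018), Subag (2021), and Montanari and Zhou (2024). For dense spherical spin glasses, stable algorithms can fall short of the optimum (Huang and Sellke, 2025). For equally weighted subtensors of order $p$, online algorithms achieve exactly the fraction $2\sqrt p/(p+1)$ (Bhamidi, Gamarnik and Gong, 2025). This is $\int_0^1\sqrt w$ for $w(t)=pt^{p-1}$. Theorem 4 shows that, for stable models, combining the $L_0$ and $L_2$ constraints leaves no such gap.

**Proof techniques.** Our drift is a discrete version of Föllmer's (see Lehec, 2013). Its martingale property is used in the spirit of Eldan (2018). The increment bound in Appendix A.2 is due to Schechtman (2006). Recomputing saliency while adding features is an established heuristic (Papernot et al., 2016).

## 7 Conclusion and Future Work

With random feature directions, group-feature importance is a noise quantile. For stable models it is determined by the mean and variance of the output under noise, and adaptive first-order information attains it.

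The results are asymptotic, and the proofs require $\log(d/k)$ to be large. Errors are measured relative to a Lipschitz constant, which can be pessimistic for trained networks. Convolutional first layers in the pixel basis, groups of size proportional to $d$, and the stability of trained deep networks remain open.

# Appendix

## A Proofs

### A.1 Standard Tools

We use the following facts. For (F1) and (F2), see Ledoux (2001).

**(F1)** If $F$ is 1-Lipschitz, then $\operatorname{Var}F(Z)\le1$ and $\mathbb P(F(Z)-\mathbb EF(Z)\ge t)\le e^{-t^2/2}$. Among sets of given Gaussian measure, half-spaces have the smallest $t$-neighborhoods. On the unit sphere of $\mathbb R^d$, and on $SO(d)$ with the Frobenius metric, 1-Lipschitz functions deviate from their means by $t$ with probability at most $2e^{-c_0dt^2}$.

**(F2)** If $\gamma=N(v,I)$ and $\nu$ has a Lipschitz log-density with respect to $\gamma$, the Talagrand and log-Sobolev inequalities give
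$$\mathcal W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\|\gamma)\le\int\big|\nabla\log\tfrac{d\nu}{d\gamma}\big|^2d\nu.$$

**(F3)** The singular values of a Gaussian $p\times q$ matrix with $p\ge q$ lie within $\sqrt q+t$ of $\sqrt p$, with probability at least $1-2e^{-t^2/2}$.

**Lemma 1.** *Let $F$ be 1-Lipschitz. Then $Q_F(K)\le\mathbb EF(Z)+\sqrt{2K}$. If $K/2\le K_1\le K_2\le2K$, then, uniformly in $F$,*
$$0\le Q_F(K_2)-Q_F(K_1)\le\sqrt{2K_2}-\sqrt{2K_1}+o(\sqrt K).$$

*Proof.* The first claim follows from (F1). Let $z_i\sim\sqrt{2K_i}$ be the upper $e^{-K_i}$-quantile of $N(0,1)$. By isoperimetry, the $(z_2-z_1)$-neighborhood of $\{F\ge Q_F(K_2)\}$ has measure at least $e^{-K_1}$. On that neighborhood, $F\ge Q_F(K_2)-(z_2-z_1)$. ∎

**Lemma 2.** *Let $\mathcal T$ be a subset of a Euclidean unit ball, contained in a union of at most $e^{2K}$ subspaces of dimension at most $k\le K$. Let $X$ be a continuous process on $\mathcal T$ with $\mathbb P(|X_u-X_v|>t|u-v|)\le2e^{-t^2/2}$. Then, for $\eta\le1$,*
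$$\mathbb E\sup_{|u-v|\le\eta}|X_u-X_v|\le C\sqrt{\eta K}.$$

*Proof.* The packing number at scale $s\le1$ is at most $e^{2K}(3/s)^k$. Dudley's bound (van der Vaart and Wellner, 1996, Corollary 2.2.8) gives $C\int_0^\eta\sqrt{2K+k\log(3/s)}\,ds$, which is $O(\sqrt{\eta K})$. ∎

Note that $2\binom dk\le2e^{K+k}\le e^{2K}$ eventually.

### A.2 Proof of Theorem 2

A *controlled walk* consists of a filtration $(\mathcal F_i)$, controls $v_i$ and noises $G_i$ in $\mathbb R^m$, for $0\le i<T$. The control $v_i$ is $\mathcal F_i$-measurable, with $|v_i|\le D\sqrt K$. The noise $G_i$ is standard Gaussian, $\mathcal F_{i+1}$-measurable and independent of $\mathcal F_i$. The numbers $T$ and $D$ stay fixed as $K\to\infty$. The position and cost are
$$z_i=\sum_{j<i}\Big(\frac{G_j}{\sqrt T}+\frac{v_j}T\Big),\qquad\mathcal E=\frac1{2T}\sum_{i<T}|v_i|^2.$$

We first show that sparse vectors can implement any controlled walk.

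**Lemma 3.** *Run step 3 of Definition 3 with any controls $|v_i|\le D\sqrt K$ that depend only on earlier blocks of $W$ and on auxiliary randomness. There is a controlled walk with these controls such that, for each $i\le T$,*
$$W\sum_{j<i}\frac{u_j}{\sqrt T}=z_i+o_P(\sqrt K).$$
*The output is a unit vector with at most $k\mathcal E/K+T$ nonzero entries.*

*Proof.* The last assertion follows from the disjointness of the blocks and the formula for $s_i$.

Condition on the past and put $b=v_i/|v_i|$, or the fixed unit vector if $v_i=0$. Let $\zeta$ be the restriction of $W^\top b$ to block $i$. It is standard Gaussian in dimension $p=\lfloor d/T\rfloor$, and independent of the same block of $(I-bb^\top)W$. The vector $u_i$ is a function of $\zeta$. Hence, with a fresh $\xi\sim N(0,1)$,
$$G_i=(I-bb^\top)Wu_i+\xi b$$
is standard Gaussian and independent of the past. Moreover,
$$Wu_i=G_i+(R(s_i)-\xi)\,b,$$
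where $R(s)$ is the norm of the $s$ largest entries of $\zeta$ in magnitude.

We claim that $R(s)=\sqrt{2s\log(d/k)}+o_P(\sqrt K)$, uniformly for $1\le s\le D^2k+1$. By monotonicity it suffices to consider $s=\lceil\delta k\rceil$ for each fixed $\delta>0$. Put $t^2=2\log(p/s)\sim2\log(d/k)$. Then
$$\mathbb ER(s)^2\le st^2+p\,\mathbb E(\zeta_1^2-t^2)_+\le s(t^2+2).$$
Since $R(s)$ is 1-Lipschitz in $\zeta$, this gives the upper bound. For fixed $\eta\in(0,1)$, the number of entries above $(1-\eta)t$ is binomial, and its mean divided by $s$ tends to infinity. This gives the lower bound.

Thus $R(s_i)\,b=v_i/\sqrt T+o_P(\sqrt K)$. Summing over rounds proves the lemma. ∎

Next we show that a walk of cost below $K$ nearly reaches the quantile.

**Lemma 4.** *For $\varepsilon\in(0,1/2)$ there are $T,D$ with the following property. For large $K$ and every 1-Lipschitz $F$, one can choose each $v_i$ from $G_0,\dots,G_{i-1}$ and auxiliary randomness so that, with probability at least $1/2$,*
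$$\mathcal E\le(1-\varepsilon/4)K\qquad\text{and}\qquad F(z_T)\ge Q_F(K)-4\varepsilon\sqrt K.$$

*Proof.* Set $K'=(1-\varepsilon)K$, $D=2/\varepsilon$ and $\beta=D\sqrt K$. Choose $T$ with $4D^2/\sqrt T\le\varepsilon/2$.

*The target law.* Let $\varphi$ be the probability density, with respect to $N(0,I)$, proportional to $\exp(-\beta(Q_F(K')-F)_+)$. Its normalizing constant is at least $e^{-K'}$, so $\log\varphi\le K'$. Under this law,
$$\mathbb P\big(F<Q_F(K')-\varepsilon\sqrt K\big)\le e^{K'-2K}\to0.\tag{1}$$

*A chain that ends at this law.* Let $\varphi_i=S_{1-i/T}\varphi$ and $X_0=0$. Put $X_{i+1}=X_i+Y_i/\sqrt T$, where the conditional law $\nu_i$ of $Y_i$ has density
$$y\mapsto\varphi_{i+1}(X_i+y/\sqrt T)\,/\,\varphi_i(X_i)$$
with respect to $N(0,I)$. These densities telescope and $\varphi_0(0)=1$, so $X_T$ has density $\varphi$.

Take $v_i=\nabla\log\varphi_i(X_i)$ for $0\le i\le T$. Since $|\nabla\varphi|\le\beta\varphi$ almost everywhere, $|v_i|\le\beta$. Differentiating $\varphi_i=S_{1/T}\varphi_{i+1}$ shows that $(v_i)$ is a martingale. Therefore
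$$\sum_{i<T}\mathbb E|v_{i+1}-v_i|^2\le\beta^2.$$

*Coupling with the walk.* The log-density of $\nu_i$ with respect to $N(v_i/\sqrt T,I)$, evaluated at $Y_i$, is
$$\lambda_i=\log\frac{\varphi_{i+1}(X_{i+1})}{\varphi_i(X_i)}-\frac{\langle v_i,Y_i\rangle}{\sqrt T}+\frac{|v_i|^2}{2T}.\tag{2}$$
Its gradient in $Y_i$ is $(v_{i+1}-v_i)/\sqrt T$. After seeing $G_i$, draw $Y_i$ from the $\mathcal W_2$-optimal coupling of these two laws. By (F2),
$$Y_i=G_i+\frac{v_i}{\sqrt T}+e_i,\qquad\sum_i\mathbb E|e_i|^2\le\frac{\beta^2}T.$$
By Cauchy–Schwarz and Markov's inequality, with probability at least $3/4$,
$$|X_T-z_T|\le\frac1{\sqrt T}\sum_i|e_i|\le\frac{4\beta}{\sqrt T}\le\varepsilon\sqrt K.\tag{3}$$
Lemma 1 gives $Q_F(K')\ge Q_F(K)-2\varepsilon\sqrt K$ for large $K$. Together with (1) and (3), this gives the bound on $F(z_T)$.

*The cost.* Summing (2) yields
$$\mathcal E=\log\varphi(X_T)-\sum_i\lambda_i-\sum_i\frac{\langle v_i,G_i\rangle}{\sqrt T}-\sum_i\frac{\langle v_i,e_i\rangle}{\sqrt T}.$$
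The first term is at most $K'$. Since $\mathbb E[e^{-\lambda_i}\mid\mathcal F_i]=1$, we have $-\sum_i\lambda_i\le\sqrt K$ whp. The Gaussian sum has mean zero and variance at most $\beta^2=O(K)$. On the event (3), the last sum has magnitude at most $4\beta^2/\sqrt T\le\varepsilon K/2$. Both conclusions therefore hold with probability at least $3/4-o(1)$. ∎

*Proof of Theorem 2.* Let $M=\max_{u\in\Sigma_k}F(Wu)$. It is 1-Lipschitz in $W$. By (F1), it suffices to prove $\mathbb EM=Q_F(K)+o(\sqrt K)$ along every sequence of problems.

For the lower bound, use the controls of Lemma 4 in Lemma 3. With probability at least $1/2-o(1)$, the output is $k$-sparse and has value at least $Q_F(K)-5\varepsilon\sqrt K$. Since $\operatorname{Var}M\le1$ and $\varepsilon$ is arbitrary, the lower bound follows.

For the upper bound, let $u,v$ be unit vectors. The vectors $W(u+v)$ and $W(u-v)$ are independent. Given the first, $F(Wu)-F(Wv)$ is an odd, 1-Lipschitz function of the second. By (F1), Lemma 2 applies to $u\mapsto F(Wu)$.

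For fixed $\eta\in(0,1)$, the set $\Sigma_k$ has an $\eta$-net of size at most $\binom dk(3/\eta)^k\le e^{(1+o(1))K}$. A union bound gives $F(Wu)\le Q_F((1+\eta)K)$ on this net whp. Lemmas 1 and 2 then give $M\le Q_F(K)+C\sqrt{\eta K}$ with probability at least $1/2$. Use $\operatorname{Var}M\le1$ and let $\eta\to0$. ∎

### A.3 Proof of Theorem 3

Scale the loss so that $\Lambda\rho=1$. For $r\le\rho$, the function $H(\theta)=\sqrt d\,\mathcal L(r\theta)$ is $\sqrt d$-Lipschitz on the unit sphere. Put $M_r=\max_{u\in\Sigma_k}H(Ou)$.

The function $F(z)=H(z/|z|)$ is 2-Lipschitz on $\{|z|\ge\sqrt d/2\}$. Extend it to $\mathbb R^d$ with the same constant. The excluded ball has Gaussian measure $e^{-\Omega(d)}=o(e^{-2K})$, so
$$Q_F(K-1)\le\sqrt d\,q_r\le Q_F(K+1).$$
By Lemma 1, $\sqrt d\,q_r=Q_F(K)+o(\sqrt K)$.

For unit $u,v$, condition on $O(u+v)$. Then $O(u-v)$ is uniform on a sphere of radius $|u-v|$ and dimension at least $d-2$. The difference $H(Ou)-H(Ov)$ is an odd, $\sqrt d$-Lipschitz function of it. Hence Lemma 2 applies to a constant multiple of $H(Ou)$. The net argument of A.2 gives $M_r\le Q_F(K)+o_P(\sqrt K)$.

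For the lower bound, use only the first $d'=\lfloor d/\log(d/k)\rfloor$ columns $O'$ of $O$. We have $d'=o(d)$ and $k\log(d'/k)\sim K$. By the polar decomposition, a Gaussian $d\times d'$ matrix can be realized as $W=O'A$, with $A$ positive definite and independent of $O$. By (F3), $\|A/\sqrt d-I\|=o_P(1)$.

For sparse unit $u\in\mathbb R^{d'}$, put $\bar u=Au/|Au|$. Whp $F(Wu)=H(O'\bar u)$ for all such $u$, and $\sup_u|\bar u-u|=o_P(1)$. Given $A$, the vectors $u$ and $\bar u$ lie in at most $2\binom dk$ subspaces of dimension $k$. Lemma 2 gives
$$\sup_u|F(Wu)-H(O'u)|=o_P(\sqrt K).$$
Theorem 2 and Lemma 1 now give $M_r\ge Q_F(K)-o_P(\sqrt K)$.

Changing the sign of a column of $O$ does not change $M_r$, so we may take $O\in SO(d)$. By (F1), $\mathbb P(|M_r-\mathbb EM_r|>t)\le2e^{-c_0t^2}$. The argument above allows any sequence of radii, so $\mathbb EM_r=\sqrt d\,q_r+o(\sqrt K)$ uniformly in $r$.

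Since $\log d=o(K)$, a union bound covers the radii $j\rho/d$ for $0\le j\le d$. Between consecutive radii, $M_r$ and $\sqrt d\,q_r$ change by at most $d^{-1/2}$. ∎

### A.4 Proof of Corollary 1

By induction over training steps, no forward pass involves $W_0(I-P)$. This matrix is therefore independent of $(WP,\alpha,\mathcal H)$. With a fresh Gaussian matrix $W'$, the matrix $\tilde W=W_0(I-P)+W'P$ is Gaussian and independent of $F$. For $u\in\Sigma_k$, (F3) gives
$$|Wu-\alpha\tilde Wu|\le\mu(U)\big(\|WP\|+\alpha\|W'P\|\big)=o_P(\alpha\sqrt K).$$
Thus $\mathcal H(W(x+\rho u))=F(\tilde Wu)+o_P(\Lambda\alpha\rho\sqrt K)$ uniformly in $u$. Apply Theorem 2 to $F/(\Lambda\alpha\rho)$ and $\tilde W$. ∎

### A.5 Proof of Proposition 1

In case 1, the Hessian of $S_\tau F$ is diagonal, with entries bounded by $\lambda_j/\sqrt\tau$. Its operator norm is $o(K^{-1/2})$ everywhere, which implies stability.

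Case 2 follows from the next lemma by conditioning on $h=\sqrt tZ$.

**Lemma 5.** *Let $\Phi:\mathbb R^m\to\mathbb R^m$ be 1-Lipschitz, $a\sim N(0,I/m)$, $F=\langle a,\Phi\rangle$ and $K=o(m)$. For fixed $\tau,D>0$, uniformly over deterministic $\Phi$ and $h$,*
$$\sup_{|e|\le D\sqrt K}|\nabla S_\tau F(h+e)-\nabla S_\tau F(h)|=o_P(1).$$

*Proof.* Fix $\varepsilon\in(0,1)$, and put $\eta=\varepsilon^2\tau/8$ and $s=\tau-\eta\ge\tau/2$. The Jacobian of $S_s\Phi$ is
$$J_s(z)=s^{-1/2}\,\mathbb E[\Phi(z+\sqrt sZ)Z^\top],$$
and $\|J_s\|\le1$. Bessel's inequality, applied to each row, gives $\|J_s(z)-J_s(h)\|_F\le|z-h|/\sqrt s$.

Define the random set
$$E_a=\{z:\ |(J_s(z)-J_s(h))^\top a|>2\varepsilon\}.$$
If $|z-h|\le2\sqrt{\eta m}$, the norm in this definition has mean at most $\varepsilon$ and is 2-Lipschitz in $a$. Hence $\mathbb P(z\in E_a)\le e^{-\varepsilon^2m/8}$. The remaining $z$ have measure at most $e^{-m/2}$ under $N(h,\eta I)$. By Fubini and Markov's inequality, whp
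$$N(h,\eta I)(E_a)\le e^{-\varepsilon^2m/16}.$$
On this event, Cauchy–Schwarz gives, simultaneously for all $|e|\le D\sqrt K$,
$$N(h+e,\eta I)(E_a)\le e^{|e|^2/(2\eta)}\,e^{-\varepsilon^2m/32}=o(1).$$
Finally, $\nabla S_\tau F(h+e)=\mathbb E_ZJ_s(h+e+\sqrt\eta Z)^\top a$. All these gradients are therefore within $2\varepsilon+o(|a|)$ of $J_s(h)^\top a$. Since $|a|\le2$ whp and $\varepsilon$ is arbitrary, the lemma follows. ∎

### A.6 Proof of Theorem 4

We may assume that $F$ is deterministic. Otherwise, condition on $F$ and pass to subsequences along which stability holds almost surely for rational $t$ and integer $D$.

*Step 1: the value of a controlled walk.* Put $B_i=\sum_{j<i}G_j/\sqrt T$, $\Gamma_i=g_{i/T}(B_i)$ and $F_i=S_{1-i/T}F$. Given $\mathcal F_i$, the difference $F_{i+1}(z_{i+1})-F_i(z_i+v_i/T)$ has mean zero and variance at most $1/T$.

The segment from $z_i$ to $z_i+v_i/T$ lies within $D\sqrt K$ of $B_i$. By stability, $F_i$ changes along it by $\langle\Gamma_i,v_i\rangle/T+o_P(\sqrt K)$. Summing over $i$ gives
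$$F(z_T)=\mathbb EF(Z)+\frac1T\sum_i\langle\Gamma_i,v_i\rangle+o_P(\sqrt K).\tag{4}$$

*Step 2: the gradient norms.* Fix $t<1$. The sets on which $|g_t|$ is at least, and at most, its median each have $N(0,tI)$-measure at least $1/2$. By (F1), $\sqrt tZ$ is whp within $\sqrt K$ of both. Stability shows that $|g_t(\sqrt tZ)|$ is within $o_P(1)$ of its median. As it is bounded, $|g_t(\sqrt tZ)|^2=w(t)+o_P(1)$.

Along a Brownian motion $B$, the process $g_t(B_t)=\mathbb E[\nabla F(B_1)\mid B_t]$ is a martingale, and $F(B_1)-\mathbb EF(B_1)=\int_0^1\langle g_t(B_t),dB_t\rangle$. So $w$ is nondecreasing, $w\le1$ and $\int_0^1w=\sigma^2$. Writing $\|\Gamma\|_T^2=\frac1T\sum_i|\Gamma_i|^2$, we obtain
$$\sigma^2-1/T-o_P(1)\le\|\Gamma\|_T^2\le\sigma^2+o_P(1).\tag{5}$$

*Step 3: the upper bound.* Apply (4), (5) and Cauchy–Schwarz to the walk of Lemma 4. With probability at least $1/2$,
$$Q_F(K)-4\varepsilon\sqrt K\le F(z_T)\le\mathbb EF(Z)+\sigma\sqrt{2K}+o_P(\sqrt K).$$
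Since $\varepsilon$ is arbitrary, Theorem 2 gives the claimed upper bound on the maximum.

*Step 4: the algorithm.* Its controls are $v_i=\vartheta\hat g_i$, where $\vartheta=\sqrt{2K}/(\hat\sigma+4\varepsilon)$. They are $O(\sqrt K)$, so Lemma 3 applies. By stability, the gradient estimated in round $i$ is $\Gamma_i+o_P(1)$.

Each estimate has mean squared error at most $1/N$. Also, (F1) gives $\mathbb E(\hat\sigma^2-\sigma^2)^2=O(1/N)$. By Markov's inequality and (5), with probability at least $1-\varepsilon-o(1)$,
$$|\hat\sigma-\sigma|\le\varepsilon,\qquad\|\hat g-\Gamma\|_T\le\varepsilon,\qquad\big|\|\Gamma\|_T-\sigma\big|\le\varepsilon.$$
On this event $\|\hat g\|_T\le\hat\sigma+3\varepsilon$, so $\mathcal E\le(1-\varepsilon/6)^2K$. The output is therefore $k$-sparse for large $k$.

The middle term of (4) is at least $\vartheta\|\Gamma\|_T(\|\Gamma\|_T-\varepsilon)$. If $\sigma\ge2\varepsilon$, this is at least
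$$\sqrt{2K}\,\frac{(\sigma-\varepsilon)(\sigma-2\varepsilon)}{\sigma+5\varepsilon}\ge\sqrt{2K}(\sigma-8\varepsilon).$$
If $\sigma<2\varepsilon$, it is at least $-\vartheta\varepsilon^2/4\ge\sqrt{2K}(\sigma-8\varepsilon)$.

Since $8\sqrt2<12$, Step 3 gives the guarantee for the algorithm. Letting $\varepsilon\to0$ gives the matching lower bound on the maximum. ∎

### A.7 Proof of Theorem 5

Constants in this section may depend on $L,c,\rho,n$. By a union bound we may fix $y$. Put $h=Wx$ and define the margins
$$M_j(z)=\langle a_j-a_y,\Phi(h+z)\rangle.$$
The loss at $x+\Delta$ is within $\log c$ of $\max_jM_j(W\Delta)$. By (F3), $\Phi$ is whp $C$-Lipschitz.

*Step 1: removing the dependence on the query points.* Let $P$ project onto $U$, taking $U=\operatorname{span}x$ in parts 1 and 3. Put $\tilde W=W(I-P)+W'P$, with $W'$ a fresh Gaussian matrix. Then $\tilde W$ is Gaussian and independent of the $\sigma$-field $\mathcal G$ generated by $WP$ and the upper layers.

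Whp $\|W-\tilde W\|\le2\sqrt m$, by (F3). Theorem 2 with $F=|\cdot|$ shows that whp $|Wu|,|\tilde Wu|\le2\sqrt m$ on $\Sigma_k$.

Condition on everything except the readout vectors. The increment $M_j(z)-M_j(z')$ is then centered Gaussian with standard deviation at most $C|z-z'|/\sqrt m$. Apply Lemma 2 to the points $W\Delta$ and $\tilde W\Delta$, scaled by $1/(2\rho\sqrt m)$. Since $|W\Delta-\tilde W\Delta|\le2\rho\sqrt m\,\mu(U)$,
$$\sup_{\Delta\text{ feasible}}|M_j(W\Delta)-M_j(\tilde W\Delta)|=o_P(\sqrt K).\tag{6}$$
The same lemma shows that changing the radius of $\Delta$ by at most $\eta\rho$ changes $M_j(\tilde W\Delta)$ by $O_P(\sqrt{\eta K})$, uniformly in $\Delta$. It therefore suffices to work with $\tilde W$ on a fixed finite grid of positive radii containing $\rho$, and then refine the grid.

*Step 2: kernel limits.* Let $J$ be the Jacobian of $\Phi$. Let $(p,p')$ have independent, identically distributed centered Gaussian coordinate pairs, independent of $\Phi$, with variances $s,s'>0$ and correlation $t$. Then, in probability,
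$$\frac1m\langle\Phi(p),\Phi(p')\rangle\to\sqrt{ss'}\,\kappa_L(t),\qquad\frac1m\operatorname{tr}J(p)^\top J(p')\to\kappa_L'(t).\tag{7}$$

These are the usual wide-network limits (Cho and Saul, 2009; Jacot et al., 2018), and we recall the argument. Follow four vectors through the network: the two preactivations and their directional derivatives along an independent standard Gaussian vector $\xi$. Conditionally on earlier layers, their coordinates form independent Gaussian 4-vectors whose covariance is the preceding normalized Gram matrix.

By induction and the law of large numbers, this covariance has a block-diagonal limit. A layer maps the correlation $t'$ in the first block to $\kappa(t')$. It multiplies the off-diagonal entry of the second block by $\mathbb E\psi'\psi'=\kappa'(t')$. This gives the first limit, and $\langle J(p)\xi,J(p')\xi\rangle/m\to\kappa_L'(t)$. As the Jacobians have bounded operator norm, this quadratic form has conditional variance $O(1/m)$ around the normalized trace. The second limit follows.

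On the event that $\Phi$ is $C$-Lipschitz, the quantities in (7) are uniformly integrable, so they may be averaged over noise. We also use that, for matrices $A$ of bounded operator norm independent of the readout,
$$a_i^\top Aa_j=\delta_{ij}\operatorname{tr}A/m+o_P(1).\tag{8}$$

*Step 3: part 1.* Fix $r>0$ and $j\ne y$. The covariance matrix of $\Phi(h+rZ)$ over $Z$ has bounded operator norm by (F1). Its normalized trace tends to $V(r)$ by (7). Hence (8) gives $\operatorname{Var}_ZM_j(rZ)\to2V(r)$. Also $\mathbb E_ZM_j(rZ)=O_P(1)$, since $|\mathbb E_Z\Phi(h+rZ)|=O_P(\sqrt m)$.

By Proposition 1, a constant multiple of $z\mapsto M_j(rz)$ is stable. Theorem 4 gives
$$\max_{u\in\Sigma_k}M_j(r\tilde Wu)=2\sqrt{KV(r)}+o_P(\sqrt K).$$
Since $V$ is increasing, Step 1 gives the formula for $I^{k,\rho}$. The algorithm samples $\tilde W$ itself and runs at radius $\rho$. By (6), its guarantee holds for the actual network.

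*Step 4: parts 2 and 3.* Whp the logits are affine near every query point, so only their values and gradients carry information. The values are $\mathcal G$-measurable. The gradients are $W^\top b$, where $b$ ranges over the $cn$ vectors $J(Wx_i)^\top a_j$, which are also $\mathcal G$-measurable.

Let $\Pi$ project onto the span of these vectors. Since $W=WP+\tilde W(I-P)$, the direction $\hat u\in\Sigma_k$ of the output depends only on $\mathcal G$, $\Pi\tilde W$ and independent randomness. Put $\omega=\Pi\tilde W\hat u$. Conditionally on these variables,
$$\tilde W\hat u=\omega+Z-\Pi Z$$
for a standard Gaussian $Z$, and $|\Pi Z|=O_P(1)$. Theorem 2 and Lemma 1 with $F(z)=|\Pi z|$ give $|\omega|\le\sqrt{2K}+o_P(\sqrt K)$.

Fix $r$ in the grid and $j\ne y$. By (F1), followed by Lemma 5,
$$M_j(r\tilde W\hat u)=S_{r^2}M_j(r\omega)+O_P(1)=r\langle\bar g,\omega\rangle+o_P(\sqrt K),\tag{9}$$
where $\bar g=\mathbb E_ZJ(h+rZ)^\top(a_j-a_y)$. Thus the margin is at most $r|\Pi\bar g|\sqrt{2K}+o_P(\sqrt K)$. By (7) and (8),
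$$|\bar g|^2\to2\kappa_L'\big(\tfrac1{1+r^2}\big).$$
This proves part 2.

If $n=1$, the vectors $J(h)^\top a_i$ are asymptotically orthonormal, because $\kappa_L'(1)=1$. Their inner products with $\bar g$ tend to $(\delta_{ij}-\delta_{iy})\,\kappa_L'((1+r^2)^{-1/2})$. Hence
$$|\Pi\bar g|\to\sqrt2\,\kappa_L'\big(\tfrac1{\sqrt{1+r^2}}\big),$$
which gives the bound in part 3.

For attainment, let $b=J(h)^\top(a_j-a_y)$ and let $\hat u$ be the normalized top-$k$ part of $W^\top b$. By homogeneity, $\langle h,b\rangle=M_j(0)=O_P(1)$. Therefore $|W^\top b-\tilde W^\top b|=|\langle h-W'x,b\rangle|=O_P(1)$. The estimate for $R(k)$ in Lemma 3 gives $\langle\omega,b\rangle=|b|\sqrt{2K}+o_P(\sqrt K)$. Together with the bound on $|\omega|$, this forces $\omega=\sqrt{2K}\,b/|b|+o_P(\sqrt K)$. Substituting into (9) at the maximizing radius gives $2A_1\sqrt K+o_P(\sqrt K)$.

*Step 5: part 4.* The inequality $|\Pi\bar g|\le|\bar g|$ gives $A_1\le A_2$. Since $\kappa_L'$ is strictly increasing on $[0,1]$, for $0<r\le\rho$ we have
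$$V(\rho)\ge V(r)=(1+r^2)\int_{1/(1+r^2)}^1\kappa_L'(t)\,dt>r^2\kappa_L'\big(\tfrac1{1+r^2}\big).$$
Thus $A_2<\sqrt{V(\rho)}$.

For $\theta_0\in(0,\pi/2]$, define $\cos\theta_{l+1}=\kappa(\cos\theta_l)$. The expansion $\kappa(\cos\theta)=\cos\theta+\theta^3/(3\pi)+O(\theta^5)$ gives
$$\frac1{\theta_{l+1}}-\frac1{\theta_l}=\frac1{3\pi}+O(\theta_l).$$
The left side is positive and continuous on $(0,\pi/2]$, so it is bounded below by a positive constant. Hence $\sum_{l<L}\theta_l=O(\log L)$ and $\sum_l\theta_l^2=O(\theta_0)$, with absolute constants. Writing $s=L\theta_0/(3\pi)$, we get $\theta_L/\theta_0=(1+o(1))/(1+s)$ as $L\to\infty$, uniformly in $\theta_0$.

Moreover, $\kappa'(\cos\theta_l)=1-\theta_l/\pi=(\theta_{l+1}/\theta_l)^3e^{O(\theta_l^2)}$. Multiplying over layers,
$$\kappa_L'(\cos\theta_0)=(1+o(1))\,(1+s)^{-3}e^{O(\theta_0)}.$$
In $A_1$ we have $r\sim\theta_0$ as $\theta_0\to0$, and in $A_2$ we have $r\sim\theta_0/\sqrt2$. Angles bounded away from zero contribute $o(1/L)$ to both. Therefore
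$$LA_1\to3\pi\max_{s\ge0}\frac s{(1+s)^3}=3\pi\cdot\frac4{27},\qquad LA_2\to\frac{3\pi}{\sqrt2}\max_{s\ge0}\frac s{(1+s)^{3/2}}=\frac{3\pi}{\sqrt2}\cdot\frac2{3\sqrt3}.$$
Finally, $\theta_L\sim3\pi/L$ for fixed $\theta_0$, so $L\sqrt{V(\rho)}\to3\pi\sqrt{(1+\rho^2)/2}$. Dividing gives the two stated limits. ∎
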